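\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{Entropic CLT for Order Statistics of\\ Dependent Samples and Chaotic Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under mild conditions, central order statistics of an i.i.d.\ sample approach a Gaussian in relative entropy. This paper determines when the same is true for a weakly dependent stationary sequence. The threshold indicators of the sequence are assumed to mix at a summable polynomial rate and to have nondegenerate, aperiodic sums. The marginal density satisfies continuity and integrability conditions, but joint densities need not exist. We give an asymptotic formula for the relative entropy. It vanishes for all central ranks if and only if the number of observations below the quantile obeys the ordinary CLT conditionally on the exact value of one observation near the quantile. For deterministic orbits both outcomes occur. For exponentially mixing expanding maps of an interval that meet the assumptions, the relative entropy tends to a positive universal constant. For hyperbolic toral automorphisms with a nonconstant analytic observable, it tends to zero at almost every quantile.
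\end{abstract}

\section{Introduction}
Let $(X_i)_{i\in\Z}$ be a strictly stationary sequence whose parent (marginal) distribution has cumulative distribution function (cdf) $F$ and probability density function (pdf) $f$. Write $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics of $X_1,\dots,X_n$. An order statistic is one of the observations, so it has a pdf whatever the dependence. One may therefore ask whether it satisfies the central limit theorem (CLT) in relative entropy when the sample comes from a Markov chain, or even from a deterministic map.

In this paper we answer this question for weakly dependent sequences. The answer cannot be read off from the classical CLT. For example, let $X_0$ be uniform on $(0,1)$ and $X_{i+1}=2X_i \bmod 1$. The sample median has the same Gaussian limit as for an i.i.d.\ uniform sample. We show that its relative entropy from that Gaussian nevertheless converges to a number $\kappa>0$, and that the same number appears for a large class of interval maps.

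\subsection{Prior Work}
The entropic CLT for i.i.d.\ sums is due to Barron~\cite{barron}. Johnson~\cite{johnson} studied mixing sums perturbed by Gaussian noise, and Barnes and Dytso~\cite{bd} treated the maximum likelihood estimator. For order statistics of i.i.d.\ samples, convergence in total variation is classical~\cite{reiss}. Convergence in relative entropy was proved by Cardone, Dytso and Rush~\cite{cdr}, whose paper is our starting point. They split the relative entropy into three terms and compute the first from the beta distribution. We keep their decomposition. Under dependence the first term is no longer explicit, and it contains the whole difficulty.

Asymptotic normality of quantiles of dependent samples is known in wide generality~\cite{sen,wu,sw}. The finest approximation of which we are aware is the Berry--Esseen theorem of Lahiri and Sun~\cite{ls}. It concerns the cdf, and assumes a mixing exponent above $12$ and an approximate Markov property. They point out that the density formula used for independent samples is unavailable. We have found no published result on the relative entropy of central order statistics under dependence.

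\subsection{Contributions and Outline}
Section~\ref{sec:main} gives, under conditions (A1)--(A3) stated there, an asymptotic formula for the relative entropy and a necessary and sufficient condition for the entropic CLT (Theorem~\ref{thm:main}). The condition holds when the pairs $(X_0,X_m)$ mix at a summable rate (Corollary~\ref{cor:pair}). It fails for expanding interval maps, for which we find the limit (Theorem~\ref{thm:one}). It holds at almost every quantile for analytic observables of hyperbolic toral automorphisms (Theorem~\ref{thm:torus}).

Section~\ref{sec:anc} contains the main tool. Sliding the sample in time leaves its law unchanged, but moves the central ranks along a random walk. This forces order statistics with nearby ranks to have nearly the same pdf, and no local limit theorem is needed. Section~\ref{sec:disc} discusses the assumptions. The longer proofs are in the appendices.

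\subsection{Notation}
We write $h(\cdot)$ for differential entropy, $D(\cdot\|\cdot)$ for relative entropy (both in nats), $\phi$ for the standard Gaussian pdf, and $|A|$ for Lebesgue measure. For two families of random variables,
\[
\alpha(\mathcal X;\mathcal Y)=\sup\{|\PP(A\cap B)-\PP(A)\PP(B)|: A\in\sigma(\mathcal X),\ B\in\sigma(\mathcal Y)\}.
\]
We use the standard covariance inequalities for $\alpha$ without comment; see~\cite{bradley} for background.

Fix $p\in(0,1)$ and let $f_p=f(F^{-1}(p))$. The variables $U_i=F(X_i)$ are uniform, and $X_i=F^{-1}(U_i)$ almost surely (a.s.). Put
\[
b_i(t)=1\{U_i\le t\},\qquad N_m(t)=\sum_{i=1}^m b_i(t),\qquad b_i=b_i(p),\qquad N_m=N_m(p).
\]
Ties are broken by the time index. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of the sequence, and let $R$ be the rank of $U_I$. Since $\PP(R=k,\,U_I\in A)=\PP(U_{(k)}\in A)/n$, the pdf of $U_{(k)}$ is
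\begin{equation}\label{eq:pdf}
r_{n,k}(t)=n\,\PP(R=k\mid U_I=t)\le n.
\end{equation}
A sequence of ranks $k=k_n$ is \emph{central} if $k-np=O(\sqrt n)$. Positive constants $c,C$ may change from line to line. They may depend on the process, on $p$, and on a bound $K$ for $|k-np|/\sqrt n$. Throughout, $n$ is large.

\section{Main Results}\label{sec:main}
We use three conditions.
\begin{itemize}
\item[(A1)] For some $a>1$, uniformly in $s,t\in(0,1)$,
\[
\alpha\big((b_i(s),b_i(t))_{i\le0};\,(b_i(s),b_i(t))_{i\ge m}\big)\le Cm^{-a}.
\]
\item[(A2)] $\sigma^2:=\sum_{j\in\Z}\mathrm{Cov}(b_0,b_j)>0$, and $\liminf_m|\E\,\eu^{2\pi\iu uN_m}|=0$ for every rational $u\notin\Z$.
\item[(A3)] $f$ is continuous and positive at $F^{-1}(p)$, $\|f\|_s<\infty$ for some $s>1$, and $\E|X_0|^r<\infty$ for some $r>2a/(a-1)$.
\end{itemize}
Condition (A1) involves only quantized observations, so it can hold for deterministic orbits. The second part of (A2) excludes a persistent bias of $N_m$ modulo an integer. It holds whenever $b_0$ is not a function of the other $b_i$ (Lemma~\ref{lem:check}).

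The classical CLT compares $X_{(k)}$ with
\[
G_{n,k}\sim\mathcal N\Big(F^{-1}(k/n),\ \frac{\sigma^2}{nf_p^2}\Big).
\]
It rests on the asymptotic normality of $Z_n=(np-N_n)/(\sigma\sqrt n)$. This, and its functional version, hold for every bounded stationary sequence with summable mixing coefficients and $\sigma>0$~\cite{dmr}. The relative entropy is governed instead by the law of $Z_n$ \emph{given} $U_I$. Put
\[
t_x=\frac kn+\frac{\sigma x}{\sqrt n},\qquad w_\epsilon(z)=\frac1\epsilon\Big(1-\frac{|z|}\epsilon\Big)_+,\qquad \psi_n^\epsilon(x)=\E[w_\epsilon(x-Z_n)\mid U_I=t_x].
\]
For fixed $\epsilon$, the function $\psi^\epsilon_n$ can be found from weak limit theorems alone.

\begin{thm}\label{thm:main}
Assume (A1)--(A3). For every central $k$,
\begin{equation}\label{eq:formula}
\lim_{L\to\infty}\limsup_{\epsilon\to0}\limsup_{n\to\infty}\Big|D(X_{(k)}\|G_{n,k})-\int_{-L}^L\psi_n^\epsilon\log\frac{\psi_n^\epsilon}{\phi}\dd x\Big|=0 .
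\end{equation}
Moreover, the following are equivalent.
\begin{enumerate}
\item $D(X_{(k)}\|G_{n,k})\to0$ for every central $k$.
\item The total variation distance between $X_{(k)}$ and $G_{n,k}$ tends to $0$ for every central $k$.
\item For all $L>0$ and $\theta\in\mathbb R$, with $\mathcal T=[p-L/\sqrt n,\,p+L/\sqrt n]$,
\[
\sqrt n\int_{\mathcal T}\big|\E[\eu^{\iu\theta Z_n}\mid U_I=t]-\eu^{-\theta^2/2}\big|\dd t\to0 .
\]
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Let $V=\sqrt n\,(U_{(k)}-k/n)/\sigma$, with pdf $\rho_{n,k}(x)=\sigma r_{n,k}(t_x)/\sqrt n$. As in~\cite{cdr}, the identity $h(X_{(k)})=h(U_{(k)})-\E\log f(X_{(k)})$ gives $D(X_{(k)}\|G_{n,k})=K_1+K_2+K_3$, where
\[
K_1=\tfrac12\log(2\pi\eu)-h(V),\qquad
K_2=\frac{nf_p^2}{2\sigma^2}\E\big(X_{(k)}-F^{-1}(k/n)\big)^2-\frac12,\qquad
K_3=\E\log\frac{f(X_{(k)})}{f_p}.
\]
By Lemma~\ref{lem:K}, $K_2$ and $K_3$ tend to $0$ and $\E V^2\to1$. Hence
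\begin{equation}\label{eq:red}
D(X_{(k)}\|G_{n,k})=\int\rho_{n,k}\log\frac{\rho_{n,k}}\phi\dd x+o(1).
\end{equation}
The variables $V^2$ are uniformly integrable (Lemma~\ref{lem:K}), and $\int\rho_{n,k}^{1+c}\le C$ (Lemma~\ref{lem:reg}). Since $u|\log u|\le C(u^{3/4}+u^{1+c/2})$, H\"older's inequality shows that the part $|x|>L$ of the integral in~\eqref{eq:red} tends to $0$ as $L\to\infty$, uniformly in $n$.

Let $W=(nU_I-R)/(\sigma\sqrt n)$. By~\eqref{eq:pdf},
\[
\bar\rho(x):=\E[w_\epsilon(x-W)\mid U_I=t_x]=\sum_l\frac1{\sigma\sqrt n}\,w_\epsilon\Big(\frac{l-k}{\sigma\sqrt n}\Big)\cdot\frac{\sigma}{\sqrt n}\,r_{n,l}(t_x).
\]
The weights have sum $1+o(1)$ and vanish for $|l-k|>\epsilon\sigma\sqrt n$. For $\epsilon\le1$, Lemma~\ref{lem:reg} therefore gives $\int\bar\rho^{1+c}\le C$ and $\limsup_n\|\bar\rho-\rho_{n,k}\|_1\le C\epsilon^c$. Both $\bar\rho$ and $\psi_n^\epsilon$ are at most $1/\epsilon$, and their difference tends to $0$ in $L_1[-L,L]$ by Lemma~\ref{lem:count}(d). Thus
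\begin{equation}\label{eq:L1}
\limsup_n\int_{-L}^L|\rho_{n,k}-\psi_n^\epsilon|\le C\epsilon^c,\qquad \limsup_n\int_{-L}^L(\psi_n^\epsilon)^{1+c}\le C .
\end{equation}
On sets of nonnegative functions bounded in $L_{1+c}[-L,L]$, the functional $\int_{-L}^L u\log(u/\phi)$ is uniformly continuous for the $L_1$ distance. This proves~\eqref{eq:formula}.

Assume 3). The Fourier transform of $w_\epsilon$ is integrable, so $\psi_n^\epsilon\to w_\epsilon*\phi$ in $L_1[-L,L]$, and~\eqref{eq:formula} gives 1). Pinsker's inequality shows that 1) implies 2).

Assume 2). Continuity of $f$ at $F^{-1}(p)$ gives $\|\rho_{n,k}-\phi\|_1\to0$ for every central sequence, hence uniformly over $|k-np|\le K\sqrt n$. By~\eqref{eq:pdf}, with sums over these $k$,
\[
\sqrt n\int_{\mathcal T}\sum_k\Big|\PP(R=k\mid U_I=t)-\frac1{\sigma\sqrt n}\phi\Big(\frac{nt-k}{\sigma\sqrt n}\Big)\Big|\dd t\le\frac1{\sqrt n}\sum_k\|\rho_{n,k}-\phi\|_1\to0 .
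\]
Letting $K\to\infty$ proves 3) with $W$ in place of $Z_n$. Lemma~\ref{lem:count}(d) completes the proof.
\end{IEEEproof}

Condition 3) follows from a hypothesis on two observations at a time.

\begin{cor}\label{cor:pair}
If (A1)--(A3) hold and $\sum_m\alpha(X_0;X_m)<\infty$, then $D(X_{(k)}\|G_{n,k})\to0$ for every central $k$.
\end{cor}
\begin{IEEEproof}
Let $g$ be a complex Borel function with $|g|\le1_{\mathcal T}$. By the Cauchy--Schwarz inequality,
\[
n\big|\E[g(U_I)(\eu^{\iu\theta Z_n}-\E\eu^{\iu\theta Z_n})]\big|^2\le\frac1n\mathrm{Var}\sum_{i=1}^ng(U_i)\le C\sum_{m\ge0}\min\{|\mathcal T|,\alpha(X_0;X_m)\}\to0 .
\]
Taking the supremum over $g$ gives 3).
\end{IEEEproof}

Subject to (A2) and (A3), this covers every strongly mixing sequence with rate $O(m^{-a})$, $a>1$, such as a geometrically ergodic Markov chain with an arbitrary transition kernel.

We turn to deterministic orbits, which are not strongly mixing. Let $(S_i)_{i\in\Z}$ be stationary with $S_{i+1}=T(S_i)$, where $T$ maps an interval to itself. We assume the following.
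\begin{itemize}
\item[(E)] There is a finite or countable partition into intervals for which the \emph{symbols} (the cells containing the $S_i$) are strongly mixing at an exponential rate. Each \emph{cylinder} (the set of points with prescribed first $l$ symbols) is an interval of probability at most $C\eu^{-cl}$.
\end{itemize}
With their invariant densities, examples are the maps $x\mapsto jx\bmod1$ for integers $j\ge2$, the logistic map $4x(1-x)$, the continued fraction map, and weakly mixing piecewise $C^2$ expanding maps with finitely many branches~\cite{hk}. For a standard Brownian motion $B$, define
\begin{equation}\label{eq:kappa}
\psi_B(x)=\int_0^1\frac1{\sqrt{1-u}}\,\phi\Big(\frac{x-B(u)}{\sqrt{1-u}}\Big)\dd u,\qquad \kappa=\E\int\psi_B\log\frac{\psi_B}\phi\dd x .
\end{equation}

\begin{thm}\label{thm:one}
Assume (E). Let $X_i=H(S_i)$ have a pdf, where $H$ is strictly monotone on each of $J<\infty$ intervals that partition the domain. Then (A1) holds for every $a$. For every central $k$ we have the following.
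\begin{enumerate}
\item If $J=1$, and (A2) and (A3) hold, then $D(X_{(k)}\|G_{n,k})\to\kappa$. The constant satisfies $\frac12\log\frac32\le\kappa\le\frac12$.
\item For any $J$, and almost every $p$ at which (A2) and (A3) hold, $\liminf_nD(X_{(k)}\|G_{n,k})>0$.
\end{enumerate}
\end{thm}

The constant $\kappa$ depends on neither the map, the parent distribution, nor $p$. Its origin is that the value of the order statistic determines all later observations, while the earlier ones stay random. In~\eqref{eq:kappa}, $u$ is the fraction of the sample that comes later, and $B(u)$ is its contribution to $Z_n$. The proof is in Appendix~\ref{app:one}.

For the doubling and logistic maps with $X_i=S_i$ and $p=1/2$, the $b_i$ are i.i.d., so all the assumptions hold. Reversing time in the doubling map gives the same limit for the median of Andrews' autoregression $X_i=(X_{i-1}+\zeta_i)/2$ with fair bits $\zeta_i$~\cite{andrews}.

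In higher dimensions one observation need not determine the future, and the conclusion can be reversed. The next result is proved in Appendix~\ref{app:torus}.

\begin{thm}\label{thm:torus}
Let $A$ be a $d\times d$ integer matrix with determinant $\pm1$ and no eigenvalue of modulus one. Let $S_0$ be uniform on $\mathbb R^d/\Z^d$, let $H$ be a nonconstant real-analytic function on this torus, and let $X_i=H(A^iS_0)$. For almost every $p$, conditions (A1)--(A3) hold and $D(X_{(k)}\|G_{n,k})\to0$ for every central $k$.
\end{thm}

\section{Ancillary Results}\label{sec:anc}
Conditions (A1) and (A2) are in force in this section, except in Lemma~\ref{lem:check}. All ranks $k,k'$ lie within $K\sqrt n$ of $np$.

\subsection{Counts, and the Terms $K_2$ and $K_3$}
Let $\eta=(1-1/a)/10$ and $\mathcal W=(p-n^{\eta-1/2},\,p+n^{\eta-1/2})$. For an interval of indices $\mathcal I$, put
\[
\omega(\mathcal I)=\sup_{t\in\mathcal W}\Big|\sum_{i\in\mathcal I}\big(b_i(t)-b_i-(t-p)\big)\Big| .
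\]
The next two lemmas use standard methods and are proved in Appendix~\ref{app:count}.

\begin{lem}\label{lem:count}
(a) For $2\le q<2a$ and all $t$, $\E|N_m(t)-mt|^q\le C_qm^{q/2}$.

(b) $|\E\,\eu^{\iu\theta N_m}|\le C\eu^{-cm\theta^2}+C|\theta|m^{3/8}$ for $|\theta|\le\pi$.

(c) If $\mathcal I$ has $m\le n$ elements, then $\E\,\omega(\mathcal I)\le C\sqrt m\,n^{-\eta}$.

(d) For fixed $L$, $W-Z_n\to0$ in probability conditionally on $U_I\in\mathcal T$.
\end{lem}

\begin{lem}\label{lem:K}
$V$ converges in law to $\mathcal N(0,1)$ and $V^2$ is uniformly integrable. Under (A3), $K_2\to0$ and $K_3\to0$.
\end{lem}

\subsection{Sliding the Sample}
Call $U_{j+1},\dots,U_{j+n}$ \emph{sample $j$}, and denote its order statistics by $U^j_{(l)}$. For a Borel function $g:[0,1]^{2\ell+1}\to[0,1]$, put
\[
\Gamma_j^s(k)=\frac1s\sum_{l=k}^{k+s-1}g\big(U^j_{(l-\ell)},\dots,U^j_{(l+\ell)}\big),\qquad Y_j=\sum_{i=1}^j(b_i-b_{n+i}).
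\]
Terms involving a rank outside $\{1,\dots,n\}$ are set to $0$. Rank $k$ in sample $j$ corresponds approximately to rank $k+Y_j$ in sample $0$, in the following sense (Appendix~\ref{app:slide}).

\begin{lem}\label{lem:slide}
For $1\le j\le n/2$, $1\le s\le\sqrt n$ and $0\le\ell\le\sqrt n$, uniformly in $g$,
\[
\E\big|\Gamma_j^s(k)-\Gamma_0^s(k+Y_j)\big|\le C(\ell+1)^2\Big(\frac jn+\frac{\sqrt j}{s\,n^{\eta}}+\frac1{n^{\eta}}\Big).
\]
\end{lem}

\subsection{Smoothness of the Occupation Measure}
Let $\mu_m=\frac1m\sum_{j=1}^m\delta_{Y_j}$, and let $\mathsf u_s$ be the uniform distribution on $\{0,\dots,s-1\}$. The next lemma is proved in Appendix~\ref{app:occ}.

\begin{lem}\label{lem:occ}
(a) For $s^2\le m\le n/2$,
\[
\E\|\mu_m*(\mathsf u_s-\mathsf u_{2s})\|_1\le C\big(s\,m^{-1/2}+m^{11/16}s^{-3/2}\big)^{2/5}.
\]
(b) $\lim_{m\to\infty}\lim_{n\to\infty}\E\|\mu_m-\mu_m(\cdot+1)\|_1=0$.
\end{lem}

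\subsection{Regularity of the Density of an Order Statistic}
The following lemma replaces the explicit beta density used in~\cite{cdr}.

\begin{lem}\label{lem:reg}
There is $c>0$ such that, for $0<\epsilon\le1$,
\[
\limsup_n\ \max_{|k-k'|\le\epsilon\sqrt n}\|r_{n,k}-r_{n,k'}\|_1\le C\epsilon^c,\qquad\text{and}\qquad\int\rho_{n,k}^{1+c}\le C .
\]
\end{lem}
\begin{IEEEproof}
By stationarity, $\gamma_s(k):=\E\Gamma_j^s(k)$ does not depend on $j$. Averaging Lemma~\ref{lem:slide} over $j\le m$ gives, for $s\le s'\le\sqrt n$ and $m\le n/2$,
\begin{equation}\label{eq:step}
|\gamma_s(k)-\gamma_{s'}(k)|\le\E\|\mu_m*(\mathsf u_s-\mathsf u_{s'})\|_1+C(\ell+1)^2\Big(\frac mn+\frac{\sqrt m}{s\,n^\eta}+\frac1{n^\eta}\Big).
\end{equation}
For $s\le\sqrt n/4$, take $s'=2s$ and $m=\lceil s^2\min(s^\eta,\sqrt n/s)\rceil$. Then $s^2\le m\le n/2$. Since $\eta<1/10$,
\[
\frac s{\sqrt m}\le s^{-\eta/2}+\Big(\frac s{\sqrt n}\Big)^{1/2},\qquad \frac{m^{11/16}}{s^{3/2}}\le Cs^{-1/20},\qquad \frac mn+\frac{\sqrt m}{s\,n^\eta}+\frac1{n^\eta}\le C\Big(\frac s{\sqrt n}\Big)^{2\eta}.
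\]
Apply Lemma~\ref{lem:occ}(a) and sum over dyadic scales. For some $c_1\in(0,1)$ and all powers of two $s\le s'\le\sqrt n/4$, we obtain
\begin{equation}\label{eq:dyadic}
|\gamma_s(k)-\gamma_{s'}(k)|\le Cs^{-c_1}+C(\ell+1)^2(s'/\sqrt n)^{c_1}.
\end{equation}

For the first claim we may assume that $\epsilon$ is small. Take $\ell=0$, so that $\gamma_1(k)=\E g(U_{(k)})$. For fixed $s$, apply~\eqref{eq:step} to the scales $1$ and $s$, and let $n\to\infty$ and then $m\to\infty$. Lemma~\ref{lem:occ}(b) shows that $\gamma_1(k)-\gamma_s(k)\to0$, uniformly in $g$ and $k$. Now use~\eqref{eq:dyadic} with $s'$ of order $\sqrt{\epsilon n}$, and note that $|\gamma_{s'}(k)-\gamma_{s'}(k')|\le|k-k'|/s'\le C\sqrt\epsilon$. Letting $s\to\infty$ proves the claim.

For the second claim, let $A$ be a Borel set with $|A|\le v/\sqrt n$, where $v\ge n^{-1/2}$ is small. Take $\ell=s^2$ and
\[
g(u_{-\ell},\dots,u_\ell)=\max_{|y|\le\ell}\,(1-|y|/\ell)\,1\{u_y\in A\}.
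\]
Then $\Gamma_0^1$ is $1/\ell$-Lipschitz on the central ranks, so $\PP(U_{(k)}\in A)\le\gamma_s(k)+1/s$. The sample has on average $n|A|$ points in $A$, so $\gamma_{s'}(k)\le(2\ell+1)n|A|/s'$. With $s'$ of order $\sqrt{vn}$, \eqref{eq:dyadic} yields
\[
\PP(U_{(k)}\in A)\le Cs^{-c_1}+Cs^4v^{c_1/2}.
\]
Choose $s$ of order $v^{-c_1/10}$, which respects $s\le s'$ and $\ell\le\sqrt n$. This gives $\PP(U_{(k)}\in A)\le Cv^{c_2}$ for some $c_2>0$.

The set $\{r_{n,k}>\lambda\sqrt n\}$ has measure at most $1/(\lambda\sqrt n)$, and it is empty for $\lambda>\sqrt n$ by~\eqref{eq:pdf}. Hence $\PP(r_{n,k}(U_{(k)})>\lambda\sqrt n)\le C\lambda^{-c_2}$ for all $\lambda\ge1$. It follows that $\int\rho_{n,k}^{1+c}=\E\rho_{n,k}(V)^c\le C$ for $c<c_2$.
\end{IEEEproof}

\subsection{A Test for Condition (A2)}
The last lemma is proved together with Lemma~\ref{lem:occ}.

\begin{lem}\label{lem:check}
Assume (A1). Let $(b_i^*)$ have the same law as $(b_i)$ and a.s.\ differ from it in finitely many places. Put $\Delta=\sum_i(b_i-b_i^*)$, and suppose that $\PP(\Delta\notin q\Z)>0$ for every integer $q\ge2$. Then the second part of (A2) holds. If $a>2$, then also $\sigma>0$.
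\end{lem}

For instance, $b^*$ may be obtained by resampling $b_0$ given all the other bits.

\section{Discussion and Conclusion}\label{sec:disc}
Under (A1)--(A3), the only obstruction to the entropic CLT is the information that the exact value of one observation carries about the count $N_n$. Two of our assumptions have no counterpart in~\cite{cdr}, and neither can simply be removed.

First, the aperiodicity in (A2) is needed. Appendix~\ref{app:ex} gives an exponentially mixing sequence that satisfies every other hypothesis of Corollary~\ref{cor:pair}, and for which convergence fails even in total variation.

Second, a moment of any positive order suffices in~\cite{cdr}, but not here. Consider the Markov chain that keeps its value with probability $1/2$ and otherwise draws a fresh one from $f$. It satisfies (A1) and (A2). With probability $2^{1-n}$, independently of $X_1$, the whole sample equals $X_1$. For a Cauchy parent we get $\E X_{(k)}^2=\infty$, and the relative entropy is infinite for every $n$.

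Our proof gives no rate of convergence, because Lemma~\ref{lem:occ}(b) is qualitative. Rates under a quantitative form of (A2), and the extension of Theorem~\ref{thm:torus} to nonlinear hyperbolic maps, are left open.

\appendices

\section{Proofs of Lemmas~\ref{lem:count} and~\ref{lem:K}}\label{app:count}
\subsection{Lemma~\ref{lem:count}}
(a) For a centered stationary sequence $(\zeta_i)$ with $|\zeta_i|\le1$, \cite[Prop.~4]{dd} gives
\[
\Big\|\sum_{i=1}^m\zeta_i\Big\|_q^2\le2qm\sum_{j\ge0}\big\|\E[\zeta_j\mid\zeta_i,\,i\le0]\big\|_{q/2}.
\]
For $\zeta_i=b_i(t)-t$ the $j$-th term is $O(j^{-2a/q})$, which is summable.

(b) We may assume that $m$ is large and $|\theta|\le cm^{-3/8}$. Inside $\{1,\dots,m\}$ choose $\lfloor m^{1/4}\rfloor$ equal blocks separated by gaps of length $\lfloor\sqrt m\rfloor$, leaving out $O(m^{3/4})$ indices. Deleting these from the centered sum changes its characteristic function by $O(|\theta|m^{3/8})$. Factorizing over the blocks costs $O(m^{1/4}m^{-a/2})=O(m^{-1/4})$. By (a) and $\sigma>0$, a block of length $l$ contributes a factor of modulus at most $1-cl\theta^2$. We obtain the bound $\eu^{-cm\theta^2}+C|\theta|m^{3/8}+Cm^{-1/4}$. Its last term is absorbed by the first if $m\theta^2\le1$, and by the second otherwise.

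(c) If $\delta=|t-p|\le2n^{\eta-1/2}$, the sum defining $\omega$ has variance at most
\[
Cm\sum_{j\ge1}\min(\delta,j^{-a})\le Cm\delta^{10\eta}\le Cmn^{-4\eta}.
\]
Cover $\mathcal W$ by a grid of mesh $n^{-1/2-\eta}$, which has $O(n^{2\eta})$ points. The maximum over the grid has second moment $O(mn^{-2\eta})$. By monotonicity of $b_i(t)$, passing to all $t$ costs at most $mn^{-1/2-\eta}\le\sqrt m\,n^{-\eta}$.

(d) Let $\omega=\omega([1,n])$. Since $N_n(U_I-)<R\le N_n(U_I)$, we have $|W-Z_n|\le\omega/(\sigma\sqrt n)$ when $U_I\in\mathcal T$. The sample has at most $n|\mathcal T|+2\omega$ points in $\mathcal T$. Hence every event $\mathcal E$ determined by the sample satisfies
\[
\PP(\mathcal E\mid U_I\in\mathcal T)\le\PP(\mathcal E)+2\E\omega/(n|\mathcal T|).
\]
Take $\mathcal E=\{\omega>\epsilon\sqrt n\}$ and use (c).

\subsection{Lemma~\ref{lem:K}}
We have $V\le x$ if and only if $N_n(t_x)\ge k$. Lemma~\ref{lem:count}(c) and the CLT for $Z_n$ give the convergence in law. Lemma~\ref{lem:count}(a) gives $\PP(|V|>x)\le Cx^{-q}$ for $2<q<2a$, hence uniform integrability.

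Let $\mathcal E=\{|U_{(k)}-p|>\delta\}$, so that $\PP(\mathcal E)\le C_\delta n^{-q/2}$. Off $\mathcal E$, both $f(X_{(k)})/f_p$ and $f_p(X_{(k)}-F^{-1}(k/n))/(U_{(k)}-k/n)$ are as close to $1$ as we wish when $\delta$ is small. It remains to bound the contributions of $\mathcal E$.

Since $|X_{(k)}|^r\le\sum_i|X_i|^r/\min(k,n+1-k)$, we have $\E|X_{(k)}|^r\le C$. By H\"older's inequality, $\mathcal E$ contributes $O(n^{1-(q/2)(1-2/r)})$ to $K_2$. This tends to $0$ for $q$ close to $2a$, because $a(1-2/r)>1$.

Next, $\|f\|_s<\infty$ gives $\PP(f(X_0)>\eu^\lambda)\le C\eu^{-c\lambda}$. Also $\PP(f(X_0)<\eu^{-\lambda})\le2y\eu^{-\lambda}+Cy^{-2}$ for every $y>0$. A union bound gives $\PP(|\log f(X_{(k)})|>\lambda)\le Cn\eu^{-c\lambda}$, so $\E\log^2f(X_{(k)})\le C\log^2n$. Thus $\mathcal E$ contributes $O(n^{-q/4}\log n)$ to $K_3$.

\section{Proof of Lemma~\ref{lem:slide}}\label{app:slide}
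By Chebyshev's inequality, outside an event of probability $O(n^{-2\eta})$ two things hold. First, $|Y_j|\le n^{1/2+\eta}/8$. Second, in both samples every order statistic with rank within $n^{1/2+\eta}/4$ of $np$ lies in $\mathcal W$. We work on this good event, so all order statistics below lie in $\mathcal W$.

Call the indices in $[1,j]\cup[n+1,n+j]$ \emph{edge indices}, and let $\omega=\omega([1,j])+\omega([n+1,n+j])$. If $j<i\le n$ and $U_i\in\mathcal W$, the ranks of $U_i$ in the two samples satisfy
\[
R_i^0-R_i^j=\sum_{l=1}^j\big(b_l(U_i)-b_{n+l}(U_i-)\big),\qquad\text{so}\qquad|R_i^0-R_i^j-Y_j|\le\omega .
\]
Label each term of $s\Gamma_j^s(k)$ and of $s\Gamma_0^s(k+Y_j)$ by the time index of the middle observation of its block. By the last inequality, at most $4\omega$ non-edge labels occur in only one of the two sums. A label that occurs in both gives equal terms, unless one of its two blocks contains an edge observation. Each edge observation lies in at most $2\ell+1$ blocks. Therefore
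\[
s\,\big|\Gamma_j^s(k)-\Gamma_0^s(k+Y_j)\big|\le4\omega+(2\ell+1)M,
\]
where $M$ is the number of edge observations in the two closed intervals spanned by the order statistics that enter the sums.

The interior of each interval contains at most $s+2\ell$ points of its own sample. Its length is thus at most $(s+2\ell+2\omega')/n$, where $\omega'=\omega([1,n])+\omega([j+1,j+n])$. Consequently
\[
M\le\frac{4j}n(s+2\ell+2\omega')+4\omega .
\]
Take expectations, and use Lemma~\ref{lem:count}(c) and $j/\sqrt n\le\sqrt j$.

\section{Proofs of Lemmas~\ref{lem:occ} and~\ref{lem:check}}\label{app:occ}
\subsection{Lemma~\ref{lem:occ}(a)}
The increment $Y_i-Y_j$ is the difference of two counts over blocks of length $|i-j|$ at distance at least $n/2$. Its characteristic function has modulus at most $|\E\,\eu^{\iu\theta N_{|i-j|}}|^2+C/n$. By Lemma~\ref{lem:count}(b) and $\min(1,u)\le\sqrt u$,
\[
\E|\hat\mu_m(\theta)|^2\le\frac C{m\theta^2}+C|\theta|^{1/2}m^{3/16},\qquad|\theta|\le\pi .
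\]
Also $|\hat{\mathsf u}_s(\theta)-\hat{\mathsf u}_{2s}(\theta)|\le C\min(s|\theta|,1/(s|\theta|))$. For $\nu=\mu_m*(\mathsf u_s-\mathsf u_{2s})$, Parseval's identity gives
\[
\sqrt m\,\E\|\nu\|_2^2\le CQ,\qquad Q=s\,m^{-1/2}+m^{11/16}s^{-3/2}.
\]
Let $\lambda\ge1$. Since $\E Y_j^2\le Cm$ and $s\le\sqrt m$, the expected mass of $|\nu|$ outside $[-3\lambda\sqrt m,3\lambda\sqrt m]$ is $O(\lambda^{-2})$. Inside, it is $O(\sqrt{\lambda Q})$ by the Cauchy--Schwarz inequality. Take $\lambda=Q^{-1/5}$ if $Q<1$. Otherwise the claim is trivial.

\subsection{Lemma~\ref{lem:occ}(b)}
We use the skew product of a random walk with stationary increments, a standard device~\cite{schmidt}. Shift properties of such walks were studied by Berbee~\cite{berbee}.

For fixed $m$ and $n\to\infty$, $(Y_j)_{j\le m}$ converges in law to the walk with steps $\xi_i=b_i-b_i'$, where $(b'_i)$ is an independent copy of $(b_i)$. From now on $Y$ denotes this walk. The sequence $\xi$ is centered and strongly mixing~\cite[Sec.~5]{bradley}. Let $\Theta$ be its time shift.

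\emph{Step 1: Reduction.} The map $\hat\Theta(\xi,y)=(\Theta\xi,y+\xi_1)$ preserves the product of $\PP$ and counting measure on $\Z$. For $v(\xi,y)=1\{y=0\}-1\{y=1\}$, the $L_1$ norm of $\frac1m\sum_{j=1}^mv\circ\hat\Theta^j$ is $\E\|\mu_m-\mu_m(\cdot+1)\|_1$. It tends to $0$ if $v$ lies in the closure of $\{u-u\circ\hat\Theta:u\in L_1\}$. By the Hahn--Banach theorem, it suffices to prove
\begin{equation}\label{eq:HB}
\E\Psi(\xi,0)=\E\Psi(\xi,1)
\end{equation}
for every real $\hat\Theta$-invariant $\Psi$ with $|\Psi|\le1$. Let $e=(\Psi(\xi,y))_{y\in\Z}$, and let $\tau$ be the right shift on $[-1,1]^\Z$. Invariance means that
\begin{equation}\label{eq:env}
e\circ\Theta^j=\tau^{Y_j}e .
\end{equation}

\emph{Step 2: $e$ is a.s.\ a function of $(\xi_i)_{i\le0}$, and also of $(\xi_i)_{i\ge1}$.} An integer walk with centered ergodic steps returns to $0$ a.s.~\cite{atkinson}. So the map $\Theta_0$ that shifts $\xi$ to the first return time is invertible and preserves $\PP$, and $e\circ\Theta_0=e$. Approximate a coordinate of $e$ in $L_1$ by a function $u$ of $\xi_{-M},\dots,\xi_M$. Then $u\circ\Theta_0^{-M}$ and $u\circ\Theta_0^{M+1}$ approximate it equally well. The first depends only on $(\xi_i)_{i\le0}$, and the second only on $(\xi_i)_{i\ge1}$.

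\emph{Step 3: The law of $e$ has an atom.} Suppose not. The orbit relation of a Borel automorphism, here $\tau$, is an increasing union of Borel equivalence relations $E_l$ with finite classes~\cite[Thm.~5.1]{djk}. Let $e_l$ be the least element of the $E_l$-class of $e$ in a fixed Borel order. Its law has no atoms, so some event $\mathcal A_l$ determined by $e_l$ has probability $1/2$. Fix $j\ge1$. By~\eqref{eq:env}, $\PP(e_l\circ\Theta^j=e_l)\to1$ as $l\to\infty$, so $\PP(\mathcal A_l\cap\Theta^{-j}\mathcal A_l)\to1/2$. Step 2 now gives $\alpha((\xi_i)_{i\le0};(\xi_i)_{i>j})\ge1/4$ for every $j$, which contradicts strong mixing.

\emph{Step 4: Conclusion.} By ergodicity, $e$ lies a.s.\ in the $\tau$-orbit of an atom $e^*$. Write $e=\tau^\pi e^*$, where $\pi\in\Z/q\Z$ and $q\Z$ is the stabilizer of $e^*$. Then $Y_j\equiv\pi\circ\Theta^j-\pi$ modulo $q$. If $q=0$, then $(Y_j)$ is tight, which contradicts the CLT with $\sigma>0$. So $q\ge1$. For $\chi(y)=\exp(2\pi\iu ly/q)$ with $0<l<q$, mixing gives
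\[
|\E\chi(N_j)|^2=\E\chi(Y_j)\longrightarrow|\E\chi(\pi)|^2 .
\]
By (A2) the limit is $0$. Hence $\pi$ is uniform, the law of $e$ is $\tau$-invariant, and~\eqref{eq:HB} follows.

\subsection{Lemma~\ref{lem:check}}
Steps 1 and 2 did not use (A2). Take $b'$ independent of $(b,b^*)$. The sequences $\xi=b-b'$ and $\xi^*=b^*-b'$ have the same law and agree outside a finite set. By Step 2, they a.s.\ give the same values of $e\circ\Theta^{-j}$ and $e\circ\Theta^j$ for large $j$. Then~\eqref{eq:env} yields $\tau^\Delta e=e$. By ergodicity the stabilizer of $e$ is a fixed subgroup of $\Z$, and the hypothesis forces it to be $\Z$. So~\eqref{eq:HB} holds, and with it the conclusion of Lemma~\ref{lem:occ}(b). For $\theta\notin2\pi\Z$ this implies
\[
\frac1m\sum_{j=1}^m|\E\,\eu^{\iu\theta N_j}|^2=\E\hat\mu_m(\theta)\to0,
\]
which proves the first claim. If $a>2$ and $\sigma=0$, then $\mathrm{Var}(N_j)$ is bounded. This contradicts the last display for small $\theta$.

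\section{Proof of Theorem~\ref{thm:one}}\label{app:one}
\emph{Step 1: Mixing.} For intervals $A_1,\dots,A_v$,
\begin{equation}\label{eq:mix}
\alpha\big((1\{S_i\in A_l\})_{i\le0,\ l\le v};\ S_m\big)\le Cv\,\eu^{-cm}.
\end{equation}
Indeed, $1\{S_i\in A_l\}$ is determined by the symbols at times $i,\dots,\lfloor m/2\rfloor$, unless $S_i$ lies in one of at most two cylinders of that length. These exceptions have total probability $O(v\eu^{-cm})$. Moreover $S_m$ is a.s.\ a function of the symbols from time $m$ on. This proves~\eqref{eq:mix}. Since $S_m$ determines the later observations, and $\{F\circ H\le t\}$ is a union of at most $J$ intervals, (A1) follows.

\emph{Step 2: Choice of a branch.} For each of the $J$ intervals, consider the conditional probability that it contains $S_0$ given $U_0=t$. Assume that $p$ is a Lebesgue point of these $J$ functions. This is true for almost every $p$, and for every $p$ if $J=1$. Choose an interval $\mathcal J$ whose function $\beta(t)$ has Lebesgue value at least $1/J$ at $p$. Where $\beta(t)>0$, let $s(t)\in\mathcal J$ be the point with $H(s(t))=F^{-1}(t)$. Then
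\begin{equation}\label{eq:branch}
\psi_n^\epsilon(x)\ge\beta(t_x)\,\E[w_\epsilon(x-Z_n)\mid S_I=s(t_x)],
\end{equation}
with equality and $\beta=1$ if $J=1$.

Let $x$ be uniform on a fixed interval $[x_1,x_2]$. By the Lebesgue point property, the law of $s(t_x)$ is within $o(1)$ in total variation of the law of $S_0$ given
\[
\mathcal E=\{S_0\in\mathcal J,\ t_{x_1}\le U_0\le t_{x_2}\}.
\]
This event says that $S_0$ lies in an interval, and $\PP(\mathcal E)\ge c/\sqrt n$.

\emph{Step 3: Future and past.} The path
\[
B_n(u)=\frac1{\sigma\sqrt n}\sum_{1\le i\le nu}(p-b_i),\qquad0\le u\le1,
\]
is a function of $S_0$. Deleting its first $n^{1/4}$ terms changes it by $o(1)$. By~\eqref{eq:mix}, conditioning on $\mathcal E$ changes the law of the remaining terms by $O(\sqrt n\,\eu^{-cn^{1/4}})$ in total variation. So $B_n$ converges in law to $B$ given $\mathcal E$. Write $B_n^x$ for the path started from $s(t_x)$. As $[x_1,x_2]$ is arbitrary, for $x$ uniform on $[-L,L]$ the pair $(x,B_n^x)$ converges in law to $(x,B)$, with $B$ independent of $x$.

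For the past, let $Z_j^-=\sum_{i=1}^j(p-b_{-i})/(\sigma\sqrt n)$. Delete the first $n^{1/4}$ terms again. Then~\eqref{eq:mix} and the CLT give, uniformly in $j\le n$,
\[
\E\Big[\big|\E[\eu^{\iu\theta Z_j^-}\mid S_0]-\eu^{-j\theta^2/(2n)}\big|\ \Big|\ \mathcal E\Big]\to0 .
\]
By stationarity $I$ is independent of $S_I$. Splitting $Z_n$ at time $I$ and averaging over $I$ gives
\[
\E[\eu^{\iu\theta Z_n}\mid S_I=s(t_x)]=\int_0^1\eu^{\iu\theta B_n^x(u)-(1-u)\theta^2/2}\dd u+o(1)\quad\text{in }L_1[-L,L].
\]
The integral is the Fourier transform of $\psi_{B_n^x}$, defined as in~\eqref{eq:kappa}. Hence the conditional expectation in~\eqref{eq:branch} equals $(w_\epsilon*\psi_{B_n^x})(x)+o(1)$ in $L_1[-L,L]$. The main term is a bounded continuous function of $(x,B_n^x)$.

\emph{Step 4: The limits.} If $J=1$, we conclude that
\[
\int_{-L}^L\psi_n^\epsilon\log\frac{\psi_n^\epsilon}\phi\longrightarrow\E\int_{-L}^L(w_\epsilon*\psi_B)\log\frac{w_\epsilon*\psi_B}\phi .
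\]
Since $\psi_B\le\sqrt{2/\pi}$, we may let $\epsilon\to0$. Since $\E\psi_B=\phi$, we have $\E[\psi_B\log(\psi_B/\phi)]\ge0$ at each $x$, so we may then let $L\to\infty$. Now~\eqref{eq:formula} gives the limit $\kappa$.

For general $J$, \eqref{eq:L1} and~\eqref{eq:branch} give in the same way
\[
\liminf_n\|\rho_{n,k}-\phi\|_1\ge\E\int(\psi_B/J-\phi)_+\dd x .
\]
The right side is positive, because with positive probability $\psi_B$ puts half of its mass on a half-line of Gaussian measure less than $1/(2J)$. Pinsker's inequality and~\eqref{eq:red} prove part 2).

Finally, let $\zeta$ be uniform on $(0,1)$ and $G$ standard Gaussian, with $B,\zeta,G$ independent. The variable $Z=B(\zeta)+\sqrt{1-\zeta}\,G$ is standard Gaussian and has conditional pdf $\psi_B$ given $B$. So $\kappa$ is the mutual information of $B$ and $Z$. Revealing $\zeta$ gives $\kappa\le-\frac12\int_0^1\log(1-u)\dd u=\frac12$. Also $\E[Z\mid B]=\int_0^1B(u)\dd u$ has variance $1/3$. Therefore $h(Z\mid B)\le\frac12\log(2\pi\eu\cdot\frac23)$, and $\kappa\ge\frac12\log\frac32$.

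\section{Proof of Theorem~\ref{thm:torus}}\label{app:torus}
We verify the hypotheses of Corollary~\ref{cor:pair}, using three classical facts.
\begin{itemize}
\item If $u\not\equiv0$ is real-analytic on the torus, then $|\{|u|\le\delta\}|\le C\delta^c$.
\item The homoclinic points, that is, the points $z$ with $A^jz\to0$ as $|j|\to\infty$, are dense, and the convergence is exponential~\cite{lind}. They lie in the projections of both the stable and the unstable subspace of $A$, which are therefore dense.
\item There is a finite Markov partition whose symbols form a mixing Markov chain, and the symbols at times $i-l,\dots,i+l$ determine $A^iS_0$ up to $C\eu^{-cl}$~\cite{bowen}.
\end{itemize}
Since $H$ is nonconstant, there are a stable unit vector $v_-$ and an unstable unit vector $v_+$ with $\partial_{v_\pm}H\not\equiv0$.

\emph{Step 1: (A1) and (A3).} Around a point where $|\partial_{v_+}H|\ge\delta$, there is a segment in direction $v_+$ of length $c\delta$ on which $H$ is monotone with slope at least $\delta/2$. Integrating along such segments gives $\PP(X_0\in\mathcal B)\le C\delta^c+C|\mathcal B|\delta^{-2}$ for Borel sets $\mathcal B$, and hence $\PP(X_0\in\mathcal B)\le C|\mathcal B|^c$. Thus $F$ is H\"older continuous and has a pdf with $\|f\|_s<\infty$ for some $s>1$. By the coarea formula, $f$ is continuous and positive at each regular value in the range of $H$. There are finitely many critical values, so (A3) holds for all but finitely many $p$.

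Since $F$ is H\"older, $b_i(t)$ agrees with a function of the symbols at times $i-l,\dots,i+l$ except with probability $C\eu^{-cl}$. Take $l=|i|+\lfloor m/3\rfloor$ for $i\le0$, and $l=i-m+\lfloor m/3\rfloor$ for $i\ge m$. This proves (A1) with an exponential rate.

\emph{Step 2: $\alpha(X_0;X_m)\le C\eu^{-cm}$.} We must bound the covariance of $g(X_0)$ and $g'(X_m)$ for arbitrary Borel $g,g'$ with values in $[0,1]$. By approximation we may take them smooth, provided that our bounds do not involve their derivatives.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ off $[-2,2]$. Put $\chi=\chi_0(\partial_{v_-}H/\delta)\,\chi_0(\partial_{v_+}H/\delta)$, $u=\chi\,g(H)$ and $u'=\chi\,g'(H)$. For $v\in\{v_-,v_+\}$ and a coordinate $j$, let $\lambda_j=\chi\,\partial_jH/\partial_vH$. The chain rule gives
\[
\partial_ju=\partial_v\big(\lambda_j\,g(H)\big)+(\partial_j\chi-\partial_v\lambda_j)\,g(H).
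\]
Both $\lambda_j\,g(H)$ and the last term are bounded by $C\delta^{-2}$. Taking Fourier coefficients and using Parseval's identity,
\begin{equation}\label{eq:cone}
\sum_{y\in\Z^d:\ 1+|y\cdot v|\le\epsilon|y|}|\hat u(y)|^2\le C\epsilon^2\delta^{-4}.
\end{equation}
The same bound holds for $u'$. With $y'=(A^{\mathsf T})^my$,
\[
\mathrm{Cov}\big(u(S_0),u'(A^mS_0)\big)=\sum_{y\ne0}\hat u(-y')\,\widehat{u'}(y).
\]
Here $|y'\cdot v_-|\le C\eu^{-cm}|y|$ and $|y\cdot v_+|\le C\eu^{-cm}|y'|$. Also $\max(|y|,|y'|)\ge c\,\eu^{cm}$, because the nonzero integer vector $(A^{\mathsf T})^{\lfloor m/2\rfloor}y$ has a stable or an unstable component of norm at least $c$.

Take $\epsilon=C\eu^{-cm}$. On the terms with $|y'|\ge|y|$, apply~\eqref{eq:cone} to $u$ and $v_-$. On the others, apply it to $u'$ and $v_+$. The Cauchy--Schwarz inequality bounds the sum by $C\eu^{-cm}\delta^{-2}$. Removing $\chi$ costs $C\delta^c$. Choosing $\delta=\eu^{-c'm}$ with $c'$ small proves the claim.

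\emph{Step 3: (A2) for almost every $p$.} Choose a homoclinic point $z$ with $H(\cdot+z)\not\equiv H$, and put $U_j^*=F(H(A^j(S_0+z)))$. This sequence has the law of $(U_j)$, and $|U_j-U_j^*|\le C\eu^{-c|j|}$. For each $t$, the sum
\[
\Delta(t)=\sum_j\big(1\{U_j\le t\}-1\{U_j^*\le t\}\big)
\]
therefore a.s.\ has finitely many nonzero terms. By Lemma~\ref{lem:check}, it suffices to show that $\mathcal P_q=\{t:\Delta(t)\in q\Z\text{ a.s.}\}$ is a null set for each $q\ge2$.

For $j\ne0$, the maps $x\mapsto A^jx$ and $x\mapsto A^j(x+z)$ are ergodic, so they do not preserve $H$. By analyticity, $U_0$ a.s.\ differs from every $U_j$ with $j\ne0$ and from every $U_j^*$. Step 2 gives $\PP(|U_0-U_j|\le j^{-2})\le Cj^{-2}+Cj^2\eu^{-c|j|}$, so a.s.\ $|U_0-U_j|>j^{-2}$ for all large $|j|$.

For such $j$, the $j$-th term of $\Delta$ is supported on an interval of length $O(\eu^{-c|j|})$ at distance at least $j^{-2}/2$ from $U_0$. The union of these intervals has Lebesgue density $0$ at $U_0$. The finitely many other terms are constant near $U_0$, except the term $j=0$, which jumps by one. Hence $\Delta$ a.s.\ has approximate one-sided limits at $U_0$ that differ by one.

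By Fubini's theorem, a.s.\ $\Delta(t)\in q\Z$ for almost every $t\in\mathcal P_q$. So $U_0$ is a.s.\ not a density point of $\mathcal P_q$. As $U_0$ is uniform, $|\mathcal P_q|=0$.

\section{Example of Section~\ref{sec:disc}}\label{app:ex}
Partition $[0,3/4]\setminus\{1/2\}$ into intervals so that the one containing $x$ has length at most $|x-1/2|^4$. Let $\iota$ exchange the two halves of each interval by translation. Draw i.i.d.\ uniform variables $\zeta$ on $(0,1)$. For each, output the block $(\zeta,\iota\zeta)$ if $\zeta\le3/4$, and the block $(\zeta)$ otherwise.

The stationary version of this renewal sequence is exponentially strongly mixing. Its parent pdf is $8/7$ on $(0,3/4)$ and $4/7$ on $(3/4,1)$. Take $p=4/7$, so that $F^{-1}(p)=1/2$. Then (A1) and (A3) hold, and $\sigma>0$ because the centered count of a block is not a.s.\ zero.

With probability tending to one, $X_{(k)}$ lies within $n^{-0.45}$ of $1/2$. The expected number of pairs of distinct blocks that share a partition interval in this region is $O(n^2n^{-0.45}n^{-1.8})=o(1)$. Thus, for odd central $k$ and up to an event of vanishing probability, $X_{(k)}$ lies in the lower half of its interval exactly when the sample has an even number of unpaired points below $1/2$. Each end of the sample supplies such a point with probability $p/2$, and the two ends are asymptotically independent. The union of the lower halves therefore has limiting probability $(1+(1-p)^2)/2=29/49$ under $X_{(k)}$, and $1/2$ under $G_{n,k}$.

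\begin{thebibliography}{99}
\bibitem{barron} A. R. Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.}, vol. 14, pp. 336--342, 1986.
\bibitem{johnson} O. Johnson, ``Information inequalities and a dependent central limit theorem,'' arXiv:0810.0593.
\bibitem{bd} L. P. Barnes and A. Dytso, ``Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator,'' arXiv:2605.07107, 2026.
\bibitem{reiss} R.-D. Reiss, \emph{Approximate Distributions of Order Statistics}. Springer, 1989.
\bibitem{cdr} M. Cardone, A. Dytso, and C. Rush, ``Entropic CLT for order statistics,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2022; arXiv:2205.04621.
\bibitem{sen} P. K. Sen, ``On the Bahadur representation of sample quantiles for sequences of $\phi$-mixing random variables,'' \emph{J. Multivariate Anal.}, vol. 2, pp. 77--95, 1972.
\bibitem{wu} W. B. Wu, ``On the Bahadur representation of sample quantiles for dependent sequences,'' \emph{Ann. Statist.}, vol. 33, pp. 1934--1963, 2005.
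\bibitem{sw} O. Sh. Sharipov and M. Wendler, ``Normal limits, nonnormal limits, and the bootstrap for quantiles of dependent data,'' arXiv:1204.5633, 2012.
\bibitem{ls} S. N. Lahiri and S. Sun, ``A Berry--Esseen theorem for sample quantiles under weak dependence,'' \emph{Ann. Appl. Probab.}, vol. 19, pp. 108--126, 2009.
\bibitem{bradley} R. C. Bradley, ``Basic properties of strong mixing conditions. A survey and some open questions,'' \emph{Probab. Surv.}, vol. 2, pp. 107--144, 2005.
\bibitem{dmr} P. Doukhan, P. Massart, and E. Rio, ``The functional central limit theorem for strongly mixing processes,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 30, pp. 63--82, 1994.
\bibitem{hk} F. Hofbauer and G. Keller, ``Ergodic properties of invariant measures for piecewise monotonic transformations,'' \emph{Math. Z.}, vol. 180, pp. 119--140, 1982.
\bibitem{andrews} D. W. K. Andrews, ``Non-strong mixing autoregressive processes,'' \emph{J. Appl. Probab.}, vol. 21, pp. 930--934, 1984.
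\bibitem{dd} J. Dedecker and P. Doukhan, ``A new covariance inequality and applications,'' \emph{Stochastic Process. Appl.}, vol. 106, pp. 63--80, 2003.
\bibitem{schmidt} K. Schmidt, \emph{Cocycles on Ergodic Transformation Groups}. Macmillan India, 1977.
\bibitem{berbee} H. C. P. Berbee, \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, 1979.
\bibitem{atkinson} G. Atkinson, ``Recurrence of co-cycles and random walks,'' \emph{J. London Math. Soc. (2)}, vol. 13, pp. 486--488, 1976.
\bibitem{djk} R. Dougherty, S. Jackson, and A. S. Kechris, ``The structure of hyperfinite Borel equivalence relations,'' \emph{Trans. Amer. Math. Soc.}, vol. 341, pp. 193--225, 1994.
\bibitem{lind} D. Lind and K. Schmidt, ``Homoclinic points of algebraic $\Z^d$-actions,'' \emph{J. Amer. Math. Soc.}, vol. 12, pp. 953--980, 1999.
\bibitem{bowen} R. Bowen, \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}. Springer, 1975.
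\end{thebibliography}
\end{document}
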